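# Linear versus arbitrarily slow convergence from every starting point: separating the LQP, SQP and projection kernels at bounded step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LQP-SQP alternating direction method regularizes the multipliers of a linearly constrained monotone variational inequality by a square quadratic proximal (SQP) term. Earlier methods used a logarithmic-quadratic proximal (LQP) term or a projection. We show that this choice alone can decide between linear and arbitrarily slow convergence. We keep the primal-dual weight fixed, let the step sizes vary freely in a fixed compact subinterval of $(0,\infty)$, and use the exact or the usual explicit predictor. For each of the three kernels we construct a Lipschitz problem with seven variables, two constraints and a unique solution. On it, that kernel converges linearly from every positive starting point, while from every such point the errors of the other two eventually exceed a prescribed null sequence. A variant has a strictly positive solution and works for all positive starting points outside one hyperplane. We also prove that, for Lipschitz problems with a unique solution, no such separation exists if the mapping is directionally differentiable at the solution.

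**Keywords:** Variational inequality, logarithmic-quadratic proximal method, square quadratic proximal method, prediction-correction, lower bound, arbitrarily slow convergence.

**2020 MSC:** 90C33, 49J40, 65K15.

## 1. Introduction

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants. Products, quotients, powers and minima of vectors are componentwise. Given $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$ and a monotone mapping $f:\mathbb R^n_+\to\mathbb R^n$, consider the variational inequality of $f$ over $\{x\ge0: A^\top x\le b\}$. Its primal-dual form is

$$\text{find } u^*\in\Omega \text{ such that } \langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in\Omega, \tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)+Ay\\ b-A^\top x\end{pmatrix},\qquad \Omega=\mathbb R^n_+\times\mathbb R^m_+. \tag{1.2}$$

Several prediction-correction methods for (1.1) move $x^k$ against a vector $q_x$ by solving the LQP equation of Auslender, Teboulle and Ben-Tiba [2],

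$$q_x+x-x^k+\mu\big(x^k-(x^k)^2/x\big)=0.$$

They differ in the treatment of $y$. He, Xu and Yuan [9] use a projection, and Fu and Bnouhachem [7] use a second LQP equation. Alhomaidan, Bnouhachem and Latif [1] use the SQP equation

$$q_y+\frac\nu2(y-y^k)+\nu\mu\big(y^k-(y^k)^{3/2}/\sqrt y\big)=0.$$

They obtain a contraction inequality and an ergodic $O(1/t)$ rate. On traffic equilibrium problems they report up to about a third fewer iterations than with either predecessor. This raises two questions. How large can the gain from the SQP term be? Can the results of [1] be strengthened to a guarantee that the SQP term is never much worse than the other two?

The available theory does not answer them. The convergence analyses in [3, 10] treat such kernels as a class, and LQP regularization also has an $O(1/t)$ rate [11]. The tight last-iterate bounds for Euclidean methods [5, 8] concern the worst problem in a class. The closest comparison of kernels that we know is due to Azizian, Iutzeler, Malick and Mertikopoulos [4]. They show that Bregman methods approach a boundary solution linearly or sublinearly according to the local geometry of the regularizer; see also [6] for logarithmic barriers. In those works, changing the kernel changes the distance in which the method contracts. Our three kernels satisfy one contraction inequality in one Euclidean norm, and they agree to first order at every positive point.

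In this paper we show that they can nevertheless be separated, in any direction and from every positive starting point. Any one of them can converge linearly on a problem where the other two converge arbitrarily slowly (Theorem 5.1). The stopping test of [1] with tolerance $\varepsilon$ is then met after $O(\log(1/\varepsilon))$ iterations by one kernel, and after no fewer than $\varepsilon^{-1+o(1)}$ by the others. More generally, we separate any two kernels of the class in Section 2 whose second Taylor coefficients differ. Theorem 6.1 shows that the Lipschitz mapping in the example cannot be made directionally differentiable at its unique solution.

We vary only the kernel of the multiplier in the scheme of [1]. The weight $\nu$ is fixed, and the step sizes are arbitrary within fixed positive bounds. Theorem 5.1 uses the exact predictor or the explicit one of [1, Remark 2.2]. Thus the adaptive step rule of [1] is covered once it is capped, while uncapped enlargement and rebalancing of $\nu$ are not.

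All problems below satisfy the following conditions.

**Assumption A.**

A1. The mapping $f$ is monotone and Lipschitz continuous on $\mathbb R^n_+$.

A2. Problem (1.1) has exactly one solution $u^*$.

## 2. The method and its kernels

Fix $\mu,\eta\in(0,1)$, $\gamma\in[1,2)$, $\nu>0$ and $0<\beta_{\min}\le\beta_{\max}$, and put $\kappa=\mu/(1+\mu)<1/2$. The analysis in [1] uses the matrix $G=(1+\mu)\operatorname{diag}(I_n,\frac\nu2I_m)$. We replace $u$ by $G^{1/2}u$ and $F$ by $G^{-1/2}F(G^{-1/2}\,\cdot)$. This invertible substitution preserves the form (1.2) and Assumption A, and it turns the $G$-norm into the Euclidean norm. We use the new variables throughout.

**Definition 2.1.** An *interior kernel* is a continuous nondecreasing function $\psi$ on $(0,\infty)$ such that $\psi(0+)=-\infty$ and

$$1-1/t\le\psi(t)\le t-1,\qquad \psi(t)=(t-1)-c(t-1)^2+o((t-1)^2)\quad(t\to1).$$

We call $c=c(\psi)\in[0,1]$ its *curvature*. The *step* from $a>0$ along $q\in\mathbb R$ is the unique $a'>0$ with

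$$q+(1-\kappa)(a'-a)+\kappa a\,\psi(a'/a)=0.$$

We also count the projection $a'=\max\{a-q,0\}$, defined for $a\ge0$, as a kernel of curvature $0$.

The two-sided bound on $\psi$ comes from [3]. The LQP kernel is $\psi(t)=1-1/t$, with curvature $1$. The SQP kernel is $\psi(t)=2(1-t^{-1/2})$, with curvature $3/4$.

**Lemma 2.2.** *The defect $e=a'-a+q$ of a step satisfies*

$$e\ge0,\qquad a'e\le\kappa(a'-a)^2,\qquad |a'-a|\le2|q|, \tag{2.1}$$

$$e=(c+o(1))\,\kappa q^2/a\quad\text{as } q/a\to0. \tag{2.2}$$

*Proof.* For the projection this is immediate. For an interior kernel, $e=\kappa a(t-1-\psi(t))$ with $t=a'/a$, which gives the first two inequalities. Since $\psi(t)$ has the sign of $t-1$, we have $|q|\ge(1-\kappa)|a'-a|$, which gives the third. Finally, $a'-a=-q+O(q^2/a)$ as $q/a\to0$, and the expansion of $\psi$ yields (2.2). □

Steps of vectors are taken componentwise, with the LQP kernel for $x$ and a chosen kernel for $y$. The SQP choice gives the method of [1].

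**Algorithm 2.3.**

*Step 0.* Choose $u^0\in\mathbb R^{n+m}_{++}$ and set $k=0$.

*Step 1 (prediction).* Choose $\beta_k\in[\beta_{\min},\beta_{\max}]$. Find $\tilde u^k$ and $\xi^k$ such that $\tilde u^k$ is the step from $u^k$ along $\beta_kF(\tilde u^k)-\xi^k$ and

$$\|\xi^k\|^2\le(1-2\kappa)\eta^2\|u^k-\tilde u^k\|^2. \tag{2.3}$$

*Step 2 (correction).* Put $d^k=u^k-\tilde u^k+\xi^k$ and

$$\alpha_k=\frac{\langle u^k-\tilde u^k,d^k\rangle-\kappa\|u^k-\tilde u^k\|^2}{\|d^k\|^2},\qquad \tau_k=(1-2\kappa)\gamma\alpha_k,$$

with $\alpha_k=1$ if $d^k=0$. Let $u^{k+1}$ be the step from $u^k$ along $\tau_k\beta_kF(\tilde u^k)$. Increase $k$ and return to Step 1.

**Remark 2.4.** A sequence produced in this way is a *run*. We call it *standard* if each $\tilde u^k$ is the step from $u^k$ along $\beta_kF(\hat u^k)$, where

$$\hat u^k=\tilde u^k\qquad\text{or}\qquad \hat u^k=(x^k,\tilde y^k).$$

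The first choice is the exact predictor. The second is the explicit predictor of [1, Remark 2.2], which computes $\tilde y^k$ and then $\tilde x^k$.

Let $L$ be a Lipschitz constant of $F$. If $\beta_{\max}L$ is small, both predictors satisfy (2.3), because $\xi^k=\beta_k(F(\tilde u^k)-F(\hat u^k))$. The exact predictor then exists by the contraction principle, since a step is $2$-Lipschitz in $q$.

Let $R(u)=\min\{u,F(u)\}$ be the natural residual. The next lemma records the contraction argument of [1, 9] for all kernels.

**Lemma 2.5.** *There are $c_0,C_0>0$, depending only on $L$ and the fixed parameters, such that every run satisfies $\frac12\le\alpha_k\le\frac1{1-\eta}$ and*

$$\|u^{k+1}-\bar u\|^2\le\|u^k-\bar u\|^2-c_0\|u^k-\tilde u^k\|^2+2\tau_k\beta_k\langle F(\tilde u^k),\bar u-\tilde u^k\rangle\quad\forall\bar u\in\Omega, \tag{2.4}$$

$$\|R(u^k)\|\le C_0\|u^k-\tilde u^k\|. \tag{2.5}$$

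*Moreover, $\|u^k-u^*\|$ decreases to $0$.*

*Proof.* We omit $k$ and write $u^+=u^{k+1}$. By (2.3), $\|d\|\ge(1-\eta)\|u-\tilde u\|$ and

$$(2\alpha-1)\|d\|^2=(1-2\kappa)\|u-\tilde u\|^2-\|\xi\|^2\ge0.$$

The bounds on $\alpha$ follow. By (2.1), the step $u'$ from $u$ along $q$ satisfies $\langle q,\bar u-u'\rangle\ge\langle u-u',\bar u-u'\rangle-\kappa\|u-u'\|^2$ for all $\bar u\in\Omega$. For the corrector and the predictor this gives

$$2\tau\beta\langle F(\tilde u),\bar u-u^+\rangle\ge\|u^+-\bar u\|^2-\|u-\bar u\|^2+(1-2\kappa)\|u-u^+\|^2,$$

$$\beta\langle F(\tilde u),u^+-\tilde u\rangle\ge\alpha\|d\|^2-\langle d,u-u^+\rangle.$$

Add $2\tau$ times the second inequality to the first and complete the square in $u-u^+$. The remainder is at least $(1-2\kappa)\gamma(2-\gamma)\alpha^2\|d\|^2$, which proves (2.4).

Let $\tilde e$ be the defect of the predictor. Then $\beta F(\tilde u)=d+\tilde e$ and $0\le\min\{\tilde u,\tilde e\}\le|u-\tilde u|$. Hence $\|\min\{\tilde u,\beta F(\tilde u)\}\|\le3\|u-\tilde u\|$, and (2.5) holds with $C_0=3\max\{1,1/\beta_{\min}\}+1+L$.

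For $\bar u=u^*$ the last term of (2.4) is nonpositive. So $\|u^k-u^*\|$ is nonincreasing and $R(u^k)\to0$. By A2, $u^k\to u^*$. □

## 3. Construction of the example

A scalar equation converges slowly where its operator is flat. We use two scalar equations that are steep to the left of the solution and mostly flat to the right. A linear subsystem measures the curvature of the kernel and pushes both scalar variables to the left or to the right.

This push decays geometrically, so by itself it could not free a variable that starts on the flat side. We therefore insert steep stretches on that side. They alternate between the two equations, so that a run pushed to the right is always slow in at least one of them.

**Lemma 3.1.** *Let $g:[0,\infty)\to(0,\infty)$ be integrable and $C^1$, with $-g\le g'<0$. There are positive, continuous, piecewise $C^1$ functions $g_1,g_2$ with $-4g_i\le g_i'\le0$ and $\max\{g_1,g_2\}=g$ that have the following property. Put $Z_i(t)=\int_t^\infty g_i$. For each $i$ there are arbitrarily large $\theta$ such that*

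$$g_i'=-4g_i\ \text{ on }[\theta/2,\theta],\qquad Z_i(\theta)\le g_i(\theta)\le \exp(-3\theta). \tag{3.1}$$

*Proof.* Given $a\ge0$, choose $\theta\ge2a+2$ so large that

$$\bar g:=g(a)\exp(-4(\theta-a))\le\exp(-3\theta).$$

By dominated convergence there is $\epsilon\in(0,\bar g)$ with $\int_0^\infty\min\{\epsilon,g\}\le\bar g/2$. Define $a'>\theta$ by $g(a')=\epsilon$. On $[a,a']$ the function $\max\{g(a)\exp(-4(t-a)),\epsilon\}$ is at most $g$, and it equals $g$ at both ends. Call it the dip on $[a,a']$.

Starting from $a=0$, cover $[0,\infty)$ by consecutive intervals of this kind. Let $g_1$ equal the dip on the odd-numbered intervals and $g$ on the others, and reverse the roles for $g_2$. If $g_i$ takes the dip above, then

$$g_i(t)\le\bar g\exp(-4(t-\theta))+\min\{\epsilon,g(t)\}\qquad(t\ge\theta).$$

Thus $Z_i(\theta)\le\bar g/4+\bar g/2\le g_i(\theta)$. □

Define $\phi_i:\mathbb R\to\mathbb R$ by

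$$\phi_i(\zeta)=4\zeta\ \ (\zeta\le0),\qquad \phi_i(Z_i(t))=g_i(t)\ \ (t\ge0),\qquad \phi_i(\zeta)=g_i(0)\ \ (\zeta\ge Z_i(0)).$$

The slope at $Z_i(t)$ is $-g_i'(t)/g_i(t)$. Hence $\phi_i$ is nondecreasing and $4$-Lipschitz, and it vanishes only at $0$.

Let $\mathcal F$ (fast) and $\mathcal S$ (slow) be finite nonempty sets of kernels, with no curvature occurring in both. Let $\omega>0$ be small and $\iota\in\{0,1\}$. Take $n=7$ and $m=2$, and name the coordinates of $u-u^*$ by

$$x-x^*=(p,v_1,v_2,r_1,r_2,z_1,z_2),\qquad y-y^*=(w_1,w_2).$$

Here $x_1^*=y_1^*=\iota$, and the other seven coordinates of $u^*$ equal $1/\omega$. Put

$$P=8r_2-3r_1,\qquad Q=\tfrac56(v_1-v_2),$$

$$\sigma=\frac1{108}\Big(\min_{\psi\in\mathcal F}|Q-c(\psi)P|-\min_{\psi\in\mathcal S}|Q-c(\psi)P|\Big).$$

The example is $F=\omega H$, where, for $i=1,2$,

$$\begin{aligned}
H_p&=p, & H_{v_i}&=13v_i-6w_i+4p, & H_{w_i}&=6v_i,\\
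H_{r_1}&=4r_1-p,\quad & H_{r_2}&=9r_2-p, & H_{z_i}&=\phi_i(z_i-\sigma).
\end{aligned} \tag{3.2}$$

It has the form (1.2), with $A_{21}=A_{32}=-6\omega$, all other entries of $A$ zero, and $b=(-6,-6)^\top$. The constraints are $x_2\ge1/\omega$ and $x_3\ge1/\omega$.

**Lemma 3.2.** *The example satisfies Assumption A, and $H$ has an absolute Lipschitz constant.*

*Proof.* Put $\chi=(p,v_1,v_2,r_1,r_2)$. For $c\in[0,1]$ the linear form $Q-cP$ has norm less than $9$. So $\sigma$ is $\frac16$-Lipschitz in $\chi$, and the Lipschitz claim follows.

Let $\Delta$ denote the difference between values at two points. The terms containing $w_i$ cancel in $\langle\Delta H,\Delta u\rangle$. By the inequalities $4|pv_i|\le\frac13p^2+12v_i^2$ and $|pr_i|\le\frac1{12}p^2+3r_i^2$, the linear components contribute at least $\frac16\|\Delta\chi\|^2$. Also,

$$\Delta H_{z_i}\Delta z_i\ge\tfrac14(\Delta H_{z_i})^2-|\Delta H_{z_i}||\Delta\sigma|\ge\tfrac18(\Delta H_{z_i})^2-2(\Delta\sigma)^2.$$

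Therefore

$$\langle\Delta H,\Delta u\rangle\ge\tfrac1{18}\|\Delta\chi\|^2+\tfrac18\sum_i(\Delta H_{z_i})^2,$$

which proves monotonicity.

Since $F(u^*)=0$, the point $u^*$ is a solution. Any solution $u$ has $\langle F(u),u-u^*\rangle\le0$, and hence $\chi=0$ and $z_1=z_2=0$. Its coordinates $x_2,x_3$ are then positive. So $H_{v_i}=0$, which gives $w_i=0$. □

## 4. Basic results

In this section we follow a standard run on the example, with a kernel from $\mathcal F\cup\mathcal S$ of curvature $c$. We assume $p^0\ne0$, which is automatic when $\iota=0$. Put

$$h_k=\omega\tau_k\beta_k,\qquad t_k=\sum_{j<k}h_j,\qquad E_k=|p^k|^{1+\iota}.$$

We usually omit $k$. A tilde marks the predictor and a plus sign marks the next iterate. The defects of the predictor and the corrector are $\tilde e$ and $e$.

The constants in $O(\cdot)$ and $\asymp$ depend only on the fixed parameters and on $\mathcal F,\mathcal S$. A quantity is $o(1)$ if its modulus is bounded by a function of $\omega$ and these data that tends to zero with $\omega$. We take $\omega$ small in terms of these data alone, so it does not depend on $g$. Estimates are asserted for all large $k$, with a threshold that may depend on the run. By Lemma 2.5, $h\asymp\omega$ and $u^k,\tilde u^k\to u^*$.

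Since $H_p=p$, (2.1) shows that $\tilde p-p$ and $p^+-p$ are $O(\omega|p|)$ for every $k$. In particular, $p^k$ never vanishes. For large $k$, (2.2) gives

$$e_p=(1+o(1))\kappa h^2E,\qquad p^+=(1-h+O(\omega^2))p. \tag{4.1}$$

Hence $(1-2.1h)E\le E^+\le E$. Moreover, for a constant $C$ depending on the run,

$$E_k\ge C^{-1}\exp(-2.2t_k),\qquad |p^k|\le C\exp(-0.9t_k). \tag{4.2}$$

We shall use two facts about a real sequence $a$, for constants $B>0$ and $\lambda\in[3,9]$:

$$|a^+|\le(1-3h)|a|+hBE\ \text{ eventually}\quad\Longrightarrow\quad |a|\le2BE\ \text{ eventually}, \tag{4.3}$$

$$a^+\ge(1-\lambda h)a+hBE\ \text{ eventually}\quad\Longrightarrow\quad a\ge BE/10\ \text{ eventually}. \tag{4.4}$$

Indeed, the positive part of $|a|-\frac{10}9BE$ in the first case, and of $\frac19BE-a$ in the second, is multiplied by at most $1-3h$ at each step. By (4.2), its ratio to $E$ tends to zero.

The first lemma says that the linear subsystem lines up with its slowest eigenvector, whether or not the multiplier meets the boundary on the way.

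**Lemma 4.1.** *Let $N=\|(p,v_1,v_2,r_1,r_2,w_1,w_2)\|$. For large $k$,*

$$N=O(|p|),\qquad w_1=(1+o(1))p,\qquad 6v_1=(1+o(1))p.$$

*Proof.* Put

$$X_i=v_i-p/6,\qquad W_i=w_i-p,\qquad P_4=p-3r_1,\qquad P_9=p-8r_2,$$

and let $U_i=X_i^2-X_iW_i+W_i^2$ and $V=U_1+U_2+P_4^2+P_9^2$. Then $N^2\asymp V+p^2$.

By (2.1), the seven coordinates in $N$ move by $O(\omega N)$ in both the prediction and the correction. By (2.1) and (4.1), their corrector defects are $O(\omega^2N)$, with one possible exception: if $\iota=0$, we only know that $e_{w_1}=O(\omega N)$. Thus

$$\begin{aligned}
X_i^+&=X_i+h(6W_i-13X_i)+O(\omega^2N),\\
W_i^+&=W_i-6hX_i+e_{w_i}+O(\omega^2N),\\
P_\lambda^+&=(1-\lambda h)P_\lambda+O(\omega^2N)\qquad(\lambda=4,9).
\end{aligned}$$

It follows that

$$U_i^+=U_i-h(20X_i^2-13X_iW_i+6W_i^2)+e_{w_i}(2W_i-X_i)+O(\omega^2N^2).$$

We claim that

$$e_{w_i}(2W_i-X_i)\le6hX_i^2+O(\omega^2N^2). \tag{4.5}$$

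Only the case $\iota=0$, $i=1$ needs proof. Drop the subscripts and write $v_-=\max\{-v,0\}$. Here $p>0$ and $w\ge0$, so $2W-X\le2w+v_-$ and $v_-\le|X|$. By (2.1),

$$ew=ew^++e(w-w^+)=O(\omega^2N^2).$$

If $\tilde v<0$, then $w^+-w=6h\tilde v_-+e>0$. In that case (2.1) gives $e\le\frac12(w^+-w)$, that is, $e\le6h\tilde v_-$. So $e\tilde v_-\le6h\tilde v_-^2$ in all cases. Since $\tilde v-v=O(\omega N)$, (4.5) follows.

Now $14X_i^2-13X_iW_i+6W_i^2-3U_i=11X_i^2-10X_iW_i+3W_i^2\ge0$. Hence $V^+\le(1-3h)V+O(\omega^2)(V+p^2)$, and (4.1) gives

$$\frac{V^+}{(p^+)^2}\le\Big(1-\frac h2\Big)\frac V{p^2}+O(\omega^2).$$

Thus eventually $V=O(\omega)p^2$, which proves the lemma. □

Next we show that $Q/P$ approximates the curvature.

**Lemma 4.2.** *For large $k$ we have $|\sigma|\asymp|\tilde\sigma|\asymp\omega E$. Both $\sigma$ and $\tilde\sigma$ are negative if the kernel is in $\mathcal F$, and both are positive if it is in $\mathcal S$.*

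*Proof.* By Lemma 4.1, the corrector moves $y_1=\iota+w_1$ along $6h\tilde v_1=(1+o(1))hp$. Therefore (2.2) yields

$$e_{w_1}=(c+o(1))\kappa h^2E. \tag{4.6}$$

The coordinates belonging to $v_1,v_2,r_1,r_2,w_2$ tend to $1/\omega$, so by (2.1) their defects are $O(\omega^3p^2)=O(\omega^3E)$. By (2.1) and Lemma 4.1, all seven predictor defects of the linear subsystem are $O(\omega^2E)$.

For $\lambda=4,9$ put

$$Q_\lambda=w_1-w_2-\tfrac\lambda6(v_1-v_2),$$

and let $\Xi=(P_4,P_9,Q_4,Q_9)$. Then $P=P_4-P_9$ and $Q=Q_4-Q_9$. From (3.2) and $\lambda^2-13\lambda+36=0$, each of the linear forms $\ell=P_\lambda,Q_\lambda$ satisfies

$$\ell(H(u))=\lambda\,\ell(u-u^*).$$

The forms $P_\lambda$ depend only on $x$, while $v_1-v_2$ and $w_1-w_2$ are each linear combinations of $Q_4,Q_9$. So the value of $\Xi$ at $\hat u$ is $O(\|\Xi\|+\|\tilde\Xi\|)$ for either predictor. Consequently

$$\tilde\Xi-\Xi=O(\omega\|\Xi\|+\omega^2E). \tag{4.7}$$

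Applying the four forms to the correction, and using (4.1), (4.6) and (4.7), we obtain

$$\begin{aligned}
P_\lambda^+&=(1-\lambda h)P_\lambda+(1+o(1))\kappa h^2E+O(\omega^2\|\Xi\|),\\
Q_\lambda^+&=(1-\lambda h)Q_\lambda+(c+o(1))\kappa h^2E+O(\omega^2\|\Xi\|).
\end{aligned} \tag{4.8}$$

First, (4.3) applied to $\|\Xi\|$ gives $\|\Xi\|=O(\omega E)$. The last terms of (4.8) are therefore $O(\omega^3E)$. Next, (4.3) applied to $Q_\lambda-cP_\lambda$ gives $Q-cP=o(1)\omega E$.

By (4.4) and (4.8), $P_4$ is positive and of order $\omega E$. Subtracting the two recursions for $P_\lambda$ gives

$$P^+=(1-9h)P+5hP_4+o(1)\omega^2E.$$

So (4.4) shows that $P$ is also positive and of order $\omega E$. Hence

$$108\,\sigma=\Big(\min_{\psi\in\mathcal F}|c-c(\psi)|-\min_{\psi\in\mathcal S}|c-c(\psi)|+o(1)\Big)P.$$

Exactly one of the two minima is zero, which proves the claims for $\sigma$. By (4.7), $\tilde\sigma-\sigma=O(\omega^2E)$, so they also hold for $\tilde\sigma$. □

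**Lemma 4.3.** *Let $z=z_i$ and $\phi=\phi_i$. For large $k$,*

$$z^+=z-h'\phi\big(a(z-s)\big),\qquad 0.9\le a\le1,\qquad 0.9h\le h'\le1.1h, \tag{4.9}$$

*where $s=s_k$ has the sign of $\sigma$ and $|s|\asymp\omega E$.*

*Proof.* The corresponding coordinate of $u^k$ tends to $1/\omega$, and the directions of its steps tend to zero. By (2.1), a step along $q$ therefore changes $z$ by $-(1+o(1))q$. This gives $z^+=z-h'\phi(\tilde z-\tilde\sigma)$.

Recall that $0\le\phi(\zeta)/\zeta\le4$ for $\zeta\neq0$. For the exact predictor we thus have $\tilde z=z-\epsilon(\tilde z-\tilde\sigma)$ with $0\le\epsilon=O(\omega)$, and we take $a=1/(1+\epsilon)$ and $s=\tilde\sigma$. For the explicit predictor we have $\tilde z=z-\epsilon(z-\sigma)$ with $0\le\epsilon=O(\omega)$, and we take $a=1-\epsilon$ and $s=(\tilde\sigma-\epsilon\sigma)/(1-\epsilon)$. In both cases $\tilde z-\tilde\sigma=a(z-s)$, and Lemma 4.2 completes the proof. □

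## 5. Convergence rates

**Theorem 5.1.** *Fix the parameters of Section 2. Let $\mathcal F$ and $\mathcal S$ be finite nonempty sets of kernels with no curvature in common. Let $(\delta_k)$ be a positive null sequence, and let $(\rho_k)$ be positive, nonincreasing and summable.*

*Then there are $\vartheta\in(0,1)$, independent of these two sequences, and a problem (1.1)–(1.2) with $n=7$, $m=2$ that satisfies Assumption A, such that the following holds for every $u^0\in\mathbb R^9_{++}$ and every standard run from $u^0$.*

*(i) If the kernel is in $\mathcal F$, then $\|u^k-u^*\|\le C\vartheta^k$ for all $k$, where $C$ depends on the run.*

*(ii) If the kernel is in $\mathcal S$, then $\|u^k-u^*\|\ge\delta_k$ and $\|u^k-\tilde u^k\|\ge\rho_k$ for all sufficiently large $k$.*

*There is also such a problem with $u^*\in\mathbb R^9_{++}$ for which (i) and (ii) hold for every positive starting point with $x_1^0\ne x_1^*$.*

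*Proof.* We use the example with $\iota=0$ for the first assertion and $\iota=1$ for the last. Fix $\omega$ so small that Remark 2.4 and Section 4 apply and $h_k\le1/20$. Let $h_{\min}>0$ be the lower bound for $h_k$ supplied by Lemma 2.5.

We may assume that $(\delta_k)$ is nonincreasing. The numbers

$$a_j=(\delta_j-\delta_{j+1})+j(\rho_j-\rho_{j+1})+j^{-2}\qquad(j\ge1)$$

are positive and summable. Put $\Gamma=\max\{2,\exp(4)C_0/\omega\}$ and

$$g(t)=\Gamma\sum_{j\ge1}\frac{a_j}j\exp(1-t/j).$$

By Lemma 3.2, $C_0$ can be chosen independently of $g$. The function $g$ satisfies the hypotheses of Lemma 3.1. Keeping only the terms with $j\ge k$, we get

$$\int_k^\infty g\ge\Gamma\delta_k,\qquad g(k)\ge\Gamma\max\{\rho_k,k^{-3}\}. \tag{5.1}$$

Fix $i$ and write $z,\phi,Z$ for $z_i,\phi_i,Z_i$. By (4.9), for large $k$ the number $z^+$ is a convex combination of $z$ and $s$, with positive weight on $z$.

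*(i)* Here $s<0$. Suppose that $z^k>0$ for all $k\ge k_0$. We may take $k_0$ so large that (4.9) applies and $z^{k_0}\le Z(0)$. Then

$$0.9z^+\le0.9z-0.81h\,\phi(0.9z).$$

The right side is nondecreasing in $z$. Since $Z$ is convex and $Z'=-\phi(Z)$, induction gives

$$0.9z^k\le Z\big(0.81(t_k-t_{k_0})\big).$$

Take a large $\theta$ satisfying (3.1), and put $\epsilon=g_i(\theta)$. Let $k$ be the first index with $0.81(t_k-t_{k_0})\ge\theta$. Then $z^k\le\epsilon/0.9$. By (4.2) and Lemma 4.3, $|s_k|$ is at least a positive constant, independent of $\theta$, times $\exp(-2.8\theta)$. As $\epsilon\le\exp(-3\theta)$, the ratio $|s_k|/\epsilon$ tends to infinity with $\theta$.

By (3.1), $\phi$ has slope $4$ on $[Z(\theta),Z(\theta/2)]$. This interval contains $[\epsilon,\epsilon(\exp(2\theta)-1)/4]$. Hence, for any fixed $M>1$ and all large such $\theta$,

$$z^{k+1}\le z^k-0.9h_{\min}\phi(M\epsilon)\le\epsilon/0.9-3.6h_{\min}(M-1)\epsilon.$$

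This is negative when $M$ is large, a contradiction.

So $z^k\le0$ for arbitrarily large $k$, and then for all large $k$ by the convex combination property. Since $\phi(\zeta)\le4\zeta$ on $\mathbb R$, (4.9) now gives

$$|z^+|\le(1-3h)|z|+4.4h|s|.$$

By (4.3), $|z^k|=O(E_k)$. This holds for both $i$, so Lemma 4.1 gives $\|u^k-u^*\|=O(|p^k|)$ for large $k$. By (4.2), assertion (i) holds with $\vartheta=\exp(-0.9h_{\min})$.

*(ii)* Here $s>0$. If $z^k\le0$ for all large $k$, then (4.9) gives

$$0\le|z^+|\le(1-3h)|z|-3hs.$$

It follows that $|z^k|$, and then $s_k$, is at most a constant times $\exp(-3t_k)$. This contradicts (4.2). By the convex combination property, $z^k>0$ for all large $k$.

From then on, (4.9) gives $z^+\ge z-1.1h\,\phi(z)$. The right side is nondecreasing in $z$. Also $Z(t)-1.1hg_i(t)\ge Z(t+2h)$, because $2\exp(-8h)\ge1.1$. By induction, $z^k\ge Z(2t_k+C)$ for some constant $C$ and all large $k$. Since $2t_k\le k/10$, we conclude that

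$$z_i^k\ge Z_i(k)\qquad(i=1,2)$$

for all large $k$. As $g_1+g_2\ge g$, (5.1) gives

$$\|u^k-u^*\|\ge\tfrac12(z_1^k+z_2^k)\ge\tfrac12\int_k^\infty g\ge\delta_k.$$

For the second bound, choose $i$ with $g_i(k)=g(k)$. Then

$$Z_i(k)-Z_i(k+1)\ge g_i(k+1)\ge\exp(-4)g(k)\ge\exp(-4)k^{-3}.$$

On the other hand, $\sigma^k$ decays geometrically. So $z_i^k-\sigma^k\ge Z_i(k+1)$ for large $k$. The corresponding component of $R(u^k)$ is then

$$\omega\phi_i(z_i^k-\sigma^k)\ge\omega g_i(k+1)\ge\omega\exp(-4)\Gamma\rho_k\ge C_0\rho_k.$$

Now (2.5) completes the proof. □

**Corollary 5.2.** *Fix the parameters of Section 2, and choose one of the LQP, SQP and projection kernels. There is a problem satisfying Assumption A, with $n=7$ and $m=2$, that has the following property. For each standard run from each positive starting point, as $\varepsilon\to0$, the first $k$ with $\|u^k-\tilde u^k\|_\infty<\varepsilon$ is $O(\log(1/\varepsilon))$ for the chosen kernel and at least $\varepsilon^{-1+o(1)}$ for the other two.*

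*Proof.* The curvatures $1$, $3/4$ and $0$ are distinct. Apply Theorem 5.1 with $\rho_k=1/(k\log^2(k+1))$. For the chosen kernel, use $\|u^k-\tilde u^k\|\le c_0^{-1/2}\|u^k-u^*\|$, which follows from (2.4). For the others, $u^k\ne\tilde u^k$ for every $k$ because $p^k\ne0$. So the stopping index tends to infinity as $\varepsilon\to0$, and (ii) applies to it. □

## 6. Directionally differentiable mappings

The functions $\phi_i$ alternate between steep and flat stretches at arbitrarily small scales. We now show that some irregularity of this kind is necessary. The first half of the proof is the usual error bound argument; see [12].

**Theorem 6.1.** *Let Assumption A hold, and suppose that $f$ is directionally differentiable at $x^*$ along all feasible directions of $\mathbb R^n_+$. Then exactly one of the following holds.*

*(a) Every run of Algorithm 2.3, with every kernel, converges linearly.*

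*(b) There is a nonempty open set of positive starting points from which every run, with every kernel, satisfies $\|u^k-u^*\|^{1/k}\to1$.*

*Proof.* Let $T$ be the cone of feasible directions of $\Omega$ at $u^*$, which is closed. For $v\in T$ the limit $R'(v)=\lim_{t\downarrow0}R(u^*+tv)/t$ exists. Because $R$ is Lipschitz, $R'$ is continuous. For the same reason, $R(u^*+t_jv_j)/t_j\to R'(v)$ whenever $t_j\downarrow0$, $v_j\to v$ and $u^*+t_jv_j\in\Omega$. Let $K=\{v\in T:R'(v)=0\}$, a closed cone.

If $K=\{0\}$, compactness gives $\|u-u^*\|\le C\|R(u)\|$ for $u\in\Omega$ near $u^*$. Together with (2.4) and (2.5), this proves (a).

Suppose now that $K\ne\{0\}$, and put

$$\mathcal C=\{u\in\Omega:\operatorname{dist}(u-u^*,K)<\tfrac14\|u-u^*\|\}.$$

Choose $m_0>0$ such that $\|R'(v)\|\ge m_0$ whenever $v\in T$, $\|v\|\le1$ and $\operatorname{dist}(v,K)\ge1/16$. Fix an integer $N_0>C_0^2/(c_0m_0^2)$.

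We claim that for each $N\ge N_0$ there is $\epsilon_N>0$ with the following property. Every segment $u^0,\dots,u^N$ of a run with $u^0\in\mathcal C$ and $\|u^0-u^*\|<\epsilon_N$ satisfies

$$u^N\in\mathcal C,\qquad \|u^N-u^*\|\ge\tfrac13\|u^0-u^*\|. \tag{6.1}$$

If not, take a sequence of counterexamples with $t=\|u^0-u^*\|\to0$. After passing to a subsequence, $(u^k-u^*)/t\to v^k\in T$ for $0\le k\le N$. Here $\|v^k\|\le\|v^0\|=1$ and $\operatorname{dist}(v^0,K)\le1/4$. By (2.4) and (2.5),

$$\sum_{k<N}\|R'(v^k)\|^2\le C_0^2/c_0.$$

So $\operatorname{dist}(v^k,K)<1/16$ for some $k<N$.

Given $v\in K$, put $w=u^*+tv$ and $\bar u=w-R(w)$. Then $\bar u$ is the projection of $w-F(w)$ onto $\Omega$, and $R(w)/t\to0$. Monotonicity and the projection inequality give

$$\langle F(\tilde u^k),\bar u-\tilde u^k\rangle\le\langle F(\bar u)-F(w)+R(w),\bar u-\tilde u^k\rangle\le(1+L)\|R(w)\|\,\|\bar u-\tilde u^k\|.$$

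By (2.4), $\|\tilde u^k-u^*\|/t$ is bounded, so the right side divided by $t^2$ tends to zero. Dividing (2.4) by $t^2$ and passing to the limit, we obtain

$$\|v^{k+1}-v\|\le\|v^k-v\|\qquad\forall v\in K.$$

Hence $\operatorname{dist}(v^N,K)<1/16$. Taking $v\in K$ with $\|v^0-v\|\le1/4$, we also get $\|v^N\|\ge1/2$. So (6.1) holds far enough along the sequence. This contradiction proves the claim.

The set $\{u\in\mathcal C:\|u-u^*\|<\epsilon_{N_0}\}$ is nonempty and relatively open in $\Omega$, so it contains a nonempty open set of positive points. A run started there lies in $\mathcal C$ at every multiple of $N_0$, and it converges to $u^*$. For each $N\ge N_0$, (6.1) therefore applies to all consecutive blocks of length $N$ from some index on. Since $\|u^k-u^*\|$ is nonincreasing,

$$\liminf_k\|u^k-u^*\|^{1/k}\ge3^{-1/N}.$$

Letting $N\to\infty$ proves (b). □

Under these hypotheses, if one kernel converges linearly from a dense set of positive starting points, then all kernels converge linearly from all of them. Neither problem in Theorem 5.1 can therefore have a mapping $f$ that is differentiable, piecewise smooth or semialgebraic.

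## 7. Conclusions

With a fixed weight, bounded step sizes and the standard predictors, passing from the LQP term or the projection to the SQP term can turn arbitrarily slow convergence into linear convergence from every positive starting point. It can equally do the reverse. In this setting, the numerical advantage reported in [1] cannot be made into a guarantee for Lipschitz monotone problems, even when the solution is unique and strictly positive. Directional differentiability at a unique solution rules out this separation.

Our mapping is not a gradient. We do not know whether the same separation occurs for convex programs, or under the uncapped step rule.
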